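\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\tr{\operatorname{tr}}

\title{A Sharp Resolution Limit for Reweighted Atomic Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighted atomic-norm minimization (RAM) is used to separate frequencies that are too close for atomic norm minimization (ANM). Its objective approaches the atomic $\ell_0$ norm, which has no resolution limit. In this paper it is shown that the algorithm nevertheless has one. Consider $N$ noiseless samples of three sinusoids with spacing $\Delta<\frac1{N-1}$ and amplitudes $(\frac12,-\gamma,\frac12)$. With small regularization, RAM fails at every iteration if $\gamma\le g(\Delta)=\frac{\sin (N-1)\pi\Delta}{(N-1)\tan\pi\Delta}$, and it resolves the three sinusoids to any prescribed accuracy if $\gamma\ge g(\Delta)+4/N^2$ and $N\geq16$. For equal powers and large $N$, reweighting therefore resolves spacings down to $0.603/N$ and no further. Two further results concern large regularization. For three sufficiently close sinusoids, no path of real stationary points leads from ANM to the true solution. At every spacing $\alpha/N$ with $\alpha<1$, some sum of $O(\sqrt{N\ln N})$ sinusoids defeats RAM for all choices of the regularization parameters.
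\end{abstract}

\section{Introduction}

Line spectral estimation is the problem of recovering the frequencies and amplitudes of $K$ sinusoids from $N$ uniform samples of their sum. Without noise, $N\ge2K$ samples determine the sinusoids however close they are. Atomic norm minimization (ANM) finds them by convex programming when they are separated by a small multiple of the Rayleigh length $1/N$ \cite{cfg,tang,fg}. Some separation is necessary for ANM. Two sinusoids of opposite signs defeat it below $\frac1{N-1}$ \cite{dp}, and larger configurations defeat it at separations close to $\frac2{N-1}$ \cite{dd}.

To remove this restriction, Yang and Xie \cite{yx} introduced a log-det metric with a parameter $\epsilon$. The metric behaves like the atomic norm as $\epsilon\to\infty$ and like the atomic $\ell_0$ norm as $\epsilon\to0$. They minimize it by reweighted atomic-norm minimization (RAM), which starts from ANM, and they decrease $\epsilon$ along the way to avoid local minima. In their simulations RAM succeeds well below the Rayleigh length. Related gridless reweighting schemes appear in \cite{cho,wzy,fang}. The evidence for the resolution of these methods is either numerical or concerns a global minimizer, which the iteration need not reach.

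In this paper, we ask how much resolution the iteration itself gains over ANM. We answer this question for a symmetric triple of sinusoids with alternating signs and small $\epsilon$. There is a phase transition along an explicit sinc-type curve, which we locate within $4/N^2$. On one side, RAM resolves sinusoids that ANM cannot. On the other, it keeps at least $N-2$ spurious frequencies forever. Failure occurs at every spacing below $\frac1{N-1}$ if the middle sinusoid is weak enough. We then give two results showing that failure is not confined to small $\epsilon$. To our knowledge these are the first lower bounds on the resolution of RAM. The arguments of \cite{dp,dd} do not extend to it: they show that no dual certificate exists, whereas a certificate always exists for suitable weights. One has to control which weights the algorithm reaches.

Several of our ingredients are not new. The log-det heuristic is due to \cite{fhb}, reweighted $\ell_1$ minimization was developed in \cite{cwb}, and the limit of vanishing regularization in matrix recovery is studied in \cite{kramer}. Examples of failure for reweighted least squares with a finite dictionary are given in \cite{abh}. The differential equation that we derive is a perturbed hyperbolic version of Dyson's Coulomb gas dynamics \cite{dyson} without noise, and we use the minimal gap and dilation arguments that are standard for such gases. The polynomial in Appendix \ref{app:any} is a variant of the small-error approximants in \cite{kls,bcwz}.

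We use the following notation. Frequencies lie in $(-\frac12,\frac12]$, viewed as a circle, and $i=\sqrt{-1}$. For a function on this interval, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the $L^2$ inner product, the $L^2$ norm and the supremum norm. For a positive semidefinite (PSD) matrix $T$, $y^HT^{-1}y$ is computed with the pseudo-inverse if $y$ is in the range of $T$, and is $+\infty$ otherwise.

Section \ref{sec:pre} recalls RAM. Section \ref{sec:limit} presents the phase transition. Section \ref{sec:cont} treats large regularization. Section \ref{sec:con} concludes, and the proofs are in the Appendix.

\section{Preliminaries on RAM}\label{sec:pre}

Let $a(f)=[e^{i2\pi f(n-(N-1)/2)}]_{n=0}^{N-1}$. Centering the index only changes the phases of the amplitudes. The data $y\in\mathbb C^N$ are complete and noiseless. The metric of \cite{yx} is the minimum over PSD Toeplitz matrices $T$ of
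\[
F_\epsilon(T)=\ln\det(T+\epsilon I)+y^HT^{-1}y .
\]
For a positive definite Toeplitz matrix $R$, let $\cR(R)$ minimize $\tr(R^{-1}T)+y^HT^{-1}y$ over the same set. The minimizer will be unique whenever we use it. Given a \emph{schedule} of positive numbers $\epsilon_j$, RAM is the iteration
\begin{equation}
T_0=0,\qquad T_{j+1}=\cR(T_j+\epsilon_jI).
\end{equation}
Its first step is ANM. Concavity of $\ln\det$ gives $F_{\epsilon_j}(T_{j+1})\le F_{\epsilon_j}(T_j)$.

Put $C(f)=a(f)^HR^{-1}a(f)$. By \cite[Theorem 3 and its proof]{yx}, one step is equivalent to the problem
\begin{equation}\label{eq:wan}
\nu=\min\Big\{\sum_k|c_k|\sqrt{C(f_k)}:\ y=\sum_kc_ka(f_k)\Big\},
\end{equation}
through the relations
\begin{equation}\label{eq:pb}
\cR(R)=\sum_kp_ka(f_k)a(f_k)^H,\qquad p_k=\frac{|c_k|^2}{b_k},\qquad b_k=|c_k|\sqrt{C(f_k)} .
\end{equation}
We call $f_k$ and $c_k$ the frequencies and amplitudes of the iterate. By standard convex duality there is a \emph{dual polynomial} $Q(f)=q^Ha(f)$, meaning that $|Q|^2\le C$ and $\operatorname{Re}q^Hy=\nu$. Every optimal decomposition satisfies $c_kQ(f_k)=b_k$, and every optimal measure is supported where $|Q|^2=C$. Conversely, a decomposition is optimal if $c_kQ(f_k)=b_k$ for some $Q$ with $|Q|^2\le C$.

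Let $\cV$ be the real $N$-dimensional space of real-valued functions $P(f)=p^Ha(f)$. These are the forms of degree $N-1$ in $(\cos\pi f,\sin\pi f)$. If $R=\sum p_ka(f_k)a(f_k)^H+\epsilon I$, put
\[
\|P\|_R^2=p^HRp=\sum_kp_kP(f_k)^2+\epsilon\|P\|^2 .
\]
Then $C=\sum_mP_m^2$ for every basis $\{P_m\}$ of $\cV$ that is orthonormal in this norm. Moreover,
\begin{equation}\label{eq:chris}
P(f)^2\le C(f)\|P\|_R^2,\qquad C(f_k)\le 1/p_k,\qquad C\le N/\epsilon .
\end{equation}
We use the Bernstein--Szeg\H{o} inequality \cite{be}: with $\omega=(N-1)\pi$, every $P\in\cV$ satisfies $P'^2+\omega^2P^2\le\omega^2\|P\|_\infty^2$. Also $\|P'\|\le\omega\|P\|$ by Parseval's identity.

\section{The Resolution Limit for Three Sinusoids}\label{sec:limit}

\subsection{A Sharp Phase Transition}
Let $N\ge6$, $\gamma>0$, $0<\Delta<\frac1{N-1}$ and
\begin{equation}\label{eq:y}
y=\tfrac12a(-\Delta)-\gamma a(0)+\tfrac12a(\Delta).
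\end{equation}
The samples are those of a cosine with an offset. We call \eqref{eq:y} the \emph{true} decomposition. It is the unique sparsest one, since any $N$ distinct atoms are linearly independent. Define
\[
g(\Delta)=\frac{\sin(N-1)\pi\Delta}{(N-1)\tan\pi\Delta}\in(0,1).
\]

\begin{thm}\label{thm:main}
Run RAM on \eqref{eq:y} with a schedule $1=\epsilon_0\ge\epsilon_1\ge\epsilon_2\ge\cdots$. The constants below may depend on $N$, $\Delta$ and $\gamma$.
\begin{enumerate}
\item Let $\gamma\le g(\Delta)$. There are $\bar\epsilon,A>0$ such that the following holds for all $j\ge1$ whenever $\epsilon_1\le\bar\epsilon$. The iterate $T_j$ has at least $N-2$ nonzero frequencies, each of them satisfies $\cot^2\pi f\le(1-\frac\gamma2)\cot^2\pi\Delta$, and the amplitude at $0$ has modulus at most $A\sqrt{\epsilon_1}$.
\item Let $\gamma\ge g(\Delta)+4/N^2$ and $N\ge16$. For every $\delta>0$ there is $\bar\epsilon>0$ such that the following holds whenever $\epsilon_1\le\bar\epsilon$ and $\sum_j\epsilon_j=\infty$. Some iterate $T_j$ has three frequencies and amplitudes within $\delta$ of the true ones, and the moduli of its other amplitudes sum to at most $\delta$. Moreover, there is $\epsilon^*>0$ such that, for small $\delta$, this iterate can be chosen so that $\cR(T_j+\epsilon^*I)$ has exactly the true decomposition.
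\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendices \ref{app:fail} and \ref{app:succ}.
\end{IEEEproof}

If $\Delta=\alpha/N$ and $N\to\infty$, then $g(\Delta)\to\frac{\sin\pi\alpha}{\pi\alpha}$. Equal powers correspond to $\gamma=\frac12$, so their transition is at $\alpha=0.603\ldots$. ANM fails on these signals for all $\Delta<\frac1{N-1}$ by Lemma \ref{lem:anm} below. As $\gamma\to0$, the range of such spacings that RAM resolves shrinks to nothing.

\begin{rem}
The normalization $\epsilon_0=1$ is inessential. By \eqref{eq:wan} and \eqref{eq:pb}, $\cR(\lambda R)=\sqrt\lambda\,\cR(R)$. If $\epsilon_0<1$, multiplying $T_j$ and $\epsilon_j$ by $\epsilon_0^{-2^{-j}}$ thus gives a run with the same decompositions. Its schedule is nonincreasing, dominates the old one, starts at $1$ and has second term at most $\sqrt{\epsilon_1}$. In particular, the phase transition holds for RAM with a small constant $\epsilon$.
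\end{rem}

\subsection{Interpretation as a Gas of Repelling Frequencies}
Put $\kappa=\tan\pi\Delta$, $\chi=\cos^{N-1}\pi\Delta$ and
\[
t=\kappa\cot\pi f,\qquad x=1/t .
\]
The true frequencies are at $t=\pm1,\infty$. The elements of $\cV$ are $\cos^{N-1}(\pi f)$ times the real polynomials in $x$ of degree at most $N-1$. For distinct frequencies $f_1,\dots,f_r\notin\{0,\pm\Delta\}$ with coordinates $t_1>\dots>t_r$, define
\begin{equation}\label{eq:H}
H=\cos^{N-1}(\pi f)\prod_{k=1}^r(1-t_kx),\qquad \Gamma=H(\Delta),\qquad G=xH,\qquad \phi_k=\frac{1-t_k^2}{\Gamma}\,\frac{G}{t-t_k}.
\end{equation}

\begin{lem}\label{lem:str}
Let $y$ be given by \eqref{eq:y} and let $R$ be real. Then \eqref{eq:wan} has an even dual polynomial in $\cV$ and a unique solution. The solution is real and even and has at most $N-1$ frequencies. In particular $\cR(R)$ is real. Unless it is the true decomposition, it consists of $r\in\{N-2,N-1\}$ \emph{nodes} $f_k\notin\{0,\pm\Delta\}$ and an amplitude $c_0$, possibly zero, at $f_0=0$. The amplitudes are
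\begin{equation}\label{eq:c}
c_0=\Gamma-\gamma,\qquad c_k=1/\phi_k(f_k)\quad(1\le k\le r).
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:str}.
\end{IEEEproof}

We call such a decomposition \emph{exterior} if all its nodes have $|f_k|>\Delta$, that is, $|t_k|<1$. By symmetry, it then satisfies
\begin{equation}\label{eq:Gam}
\Gamma=\chi\prod_l(1-t_l^2)^{1/2}\le1-t_k^2\quad\text{for every }k .
\end{equation}

\begin{lem}\label{lem:anm}
The ANM solution is exterior with $r=N-2$ and $\Gamma=\min\{\gamma,g(\Delta)\}$. If $\gamma<g(\Delta)$, every even dual polynomial in $\cV$ has $Q(0)^2<C(0)$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:anm}.
\end{IEEEproof}

Thus $\gamma>g(\Delta)$ exactly when ANM detects the middle sinusoid. The next result describes what RAM does with this information. Write $t_k=\tanh\tau_k$, and let $\mu$ be the probability measure $G^2df/\|G\|^2$. Define
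\begin{equation}\label{eq:V}
V_k(\tau)=\sum_{l\ne k}\coth(\tau_k-\tau_l)+\beta_k,\qquad
\beta_k=-\frac{\gamma t_k}{\gamma-\Gamma}+(1-t_k^2)\int\frac{d\mu}{t-t_k}.
\end{equation}

\begin{prop}\label{prop:flow}
Let $T$ be an exterior iterate with $r=N-2$ and $\Gamma<\gamma$. Let $(\tau,b_0,\dots,b_r)$ range over a compact set of such parameters with all $b_k>0$. Uniformly as $\epsilon\to0$, the next iterate $\cR(T+\epsilon I)$ is of the same kind, and its parameters are
\[
b_k^+=\sqrt{b_k}+O(\epsilon),\qquad
\tau^+=\tau+\frac{\epsilon\|G\|^2}{\Gamma^2}\Big[V(\tau)+O\big(\epsilon+\max_k|b_k-1|\big)\Big].
\]
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:flow}.
\end{IEEEproof}

RAM is therefore an Euler scheme for $\dot\tau=V(\tau)$. The nodes repel each other, which drives the extreme ones to $\tau=\pm\infty$, that is, to $f=\pm\Delta$. The first term of $\beta_k$ pulls them back so as to delete the middle sinusoid. The total repulsion is of order $N^2$, which explains the width of the transition.

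\section{Limits of Continuation}\label{sec:cont}

One may hope to avoid the failure in Theorem \ref{thm:main} by following a stationary point of $F_\epsilon$ from large $\epsilon$ to small $\epsilon$. By Lemma \ref{lem:str}, RAM visits only real matrices on the data \eqref{eq:y}, whatever the schedule. The relevant stationary points are thus
\[
\cF=\{(\epsilon,T):\ \epsilon>0,\ T\text{ real, PSD and Toeplitz},\ \cR(T+\epsilon I)=T\}.
\]

\begin{thm}\label{thm:path}
Let $N\ge6$, $\gamma=\frac12$ and $0<\Delta\le\frac1{15}N^{-3/2}$. There is $\epsilon^\sharp$ with the following property. On every connected subset of $\cF$ that contains a point with $\epsilon\ge\epsilon^\sharp$, all decompositions are exterior and have $c_0\ge0$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:path}.
\end{IEEEproof}

Along any such path, monotone in $\epsilon$ or not, there are at least $N-2$ spurious frequencies. The outer sinusoids are missing, and the middle one is missing or has the wrong sign.

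Theorem \ref{thm:path} does not control an iteration that jumps between branches. With more sinusoids, we can treat every schedule.

\begin{thm}\label{thm:any}
For every $\alpha\in(0,1)$ there is $A_\alpha$ such that the following holds for all large $N$. There is a sum $y^o$ of at most $A_\alpha\sqrt{N\ln N}$ sinusoids, separated by at least $\alpha/N$ and normalized by $\max_n|y^o_n|=1$, such that for every $y$ with $\|y-y^o\|_1\le N^{-3}$, every schedule and every $j\ge1$,
\[
\Big\|\frac{N}{\tr T_j}T_j-I\Big\|_2\le2N^{-3/2}.
\]
In particular, every iterate has full rank.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:any}.
\end{IEEEproof}

\begin{rem}
Large clusters below the Rayleigh length are very sensitive to noise for any method \cite{moitra}. Theorem \ref{thm:any} is of a different nature. It holds for the exact data $y=y^o$, from which Prony's method recovers the sinusoids.
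\end{rem}

\section{Conclusion}\label{sec:con}

We showed that RAM has a resolution limit and determined it for a symmetric triple with small regularization. We also showed that continuation does not remove the limit in the worst case. Two questions remain open. We have not proved that three sinusoids defeat every nonincreasing schedule, including those with large $\epsilon_1$. In the successful phase, our proof of exact recovery uses one final step with a larger parameter, and we have not shown that this step can be omitted.

\appendix

For the data \eqref{eq:y}, put $\Lambda(P)=\frac12P(-\Delta)-\gamma P(0)+\frac12P(\Delta)$. Then $y=\sum c_ka(f_k)$ if and only if $\Lambda(P)=\sum c_kP(f_k)$ for all $P\in\cV$. We write $D=C-Q^2$. In Appendices \ref{app:fail}--\ref{app:succ}, implied constants may depend on $N$, $\Delta$ and $\gamma$.

\subsection{Proof of Lemma \ref{lem:str}}\label{app:str}
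Since $R$ is real, $C$ is even. The convex set of dual polynomials is then invariant under conjugation and reflection, so it contains an even $Q\in\cV$. Hence all optimal amplitudes are real.

We claim that $D\not\equiv0$. Otherwise $Q$ has no zero. Even elements of $\cV$ vanish at $\frac12$ when $N$ is even, so $N$ is odd, and all amplitudes have the same sign. This is impossible, because $\Lambda$ is positive on $\sin^2\pi f$ and negative on $(\sin^2\pi f-\sin^2\pi\Delta)^2$.

Thus $D$ is a nonzero, nonnegative trigonometric polynomial of degree at most $N-1$. It has at most $N-1$ distinct zeros, and their atoms are independent. So the solution is unique, and therefore even.

If the solution is not the true one, the two supports together contain at least $N+1$ points. Hence $r\ge N-2$, and there is no room for the pair $\pm\Delta$. The case $r=N-1$ requires that $c_0=0$, that $N$ be odd, and that $\frac12$ not be a node.

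The function $H\in\cV$ is even, vanishes at the nodes and has $H(0)=1$. So $c_0=\Lambda(H)=\Gamma-\gamma$. The function $\phi_k$ vanishes at $0$ and at the other nodes, and $\phi_k(\pm\Delta)=1\pm t_k$. Hence $\Lambda(\phi_k)=1$. If $r=N-2$, then $\phi_k\in\cV$ and \eqref{eq:c} follows. If $r=N-1$, use $\phi_k(f)+\phi_k(-f)\in\cV$ instead. This proves the lemma.

We record three consequences for $r=N-2$. First, $G,H,\phi_1,\dots,\phi_r$ is a basis of $\cV$, and every even $P\in\cV$ satisfies
\begin{equation}\label{eq:exp}
P=P(0)H+\sum_{k\ge1}c_kP(f_k)\phi_k .
\end{equation}
Second, if $D(0)=0$, counting double zeros gives $D=\lambda G^2$ with $\lambda>0$. Third, \eqref{eq:c} can be written as
\begin{equation}\label{eq:amp}
c_k=\frac1{1+t_k}\Big(\frac{\sin\pi\Delta}{\sin\pi f_k}\Big)^{N-1}\prod_{l\ne k}\frac{1-t_l}{t_k-t_l}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:anm}}\label{app:anm}
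Here $C$ is constant, and we scale it to $1$. Take as nodes the $N-2$ nonzero multiples of $\frac1{N-1}$ on the circle. Then $H=\frac{\sin(N-1)\pi f}{(N-1)\tan\pi f}$ and $\Gamma=g(\Delta)$. Formula \eqref{eq:c} defines a decomposition of $y$, since it reproduces $\Lambda$ on the basis $G,H,\phi_k$. By \eqref{eq:amp}, the amplitude at $\frac m{N-1}\ne0$ has sign $(-1)^{m-1}$. If $\gamma\ge g(\Delta)$, then $c_0\le0$ and $Q=-\cos(N-1)\pi f$ certifies optimality.

Now let $\gamma<g(\Delta)$. By the Bernstein--Szeg\H{o} inequality, points where $Q=1$ and $Q=-1$ are at least $\frac1{N-1}$ apart. So the solution is not the true one.

Suppose that $D$ has $N-1$ zeros. Then $1-Q^2$ and $Q'^2$ share $N-1$ double zeros and are proportional. This differential equation and evenness give $Q=\pm\cos(N-1)\pi f$. The solution is then the decomposition above. But its amplitudes at $0$ and $\frac1{N-1}$ are both positive, while $Q$ alternates, a contradiction.

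Hence $r=N-2$, $D(0)>0$, $c_0=0$ and $\Gamma=\gamma$. Since $\Gamma>0$, the number of nodes in $(0,\Delta)$ is even. If it were positive, the two nearest to $0$ would have amplitudes of opposite signs by \eqref{eq:c}. They are too close for that, so the solution is exterior.

\subsection{Proof of Theorem \ref{thm:main}, Part 1}\label{app:fail}
Put $\rho_j=\exp(F_{\epsilon_j}(T_j))/\epsilon_j$. Every iterate is singular by Lemma \ref{lem:str}, so $\det(T_{j+1}+\epsilon I)/\epsilon$ is nondecreasing in $\epsilon$. With the descent property this gives $\rho_{j+1}\le\rho_j$. By Lemma \ref{lem:anm}, $T_1$ has rank $N-2$. Hence
\begin{equation}\label{eq:rho}
\rho_j\le\rho_1=O(\epsilon_1).
\end{equation}
Let $\nu_j=\sum b_k=y^HT_j^{-1}y$ be the value of \eqref{eq:wan} that produced $T_j$. The decomposition of $T_j$ is feasible at the next step, so \eqref{eq:chris} gives $\nu_{j+1}\le\sum\sqrt{b_k}\le\sqrt{N\nu_j}$. Thus $\nu_j\le\max\{N,\nu_1\}$.

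We prove by induction that $T_j$ is exterior with $\Gamma\ge\gamma/2$. This holds for $j=1$, where $c_0=0$. Assume it for $T_j$.

In \emph{Step 1} we show that $p_0=O(\epsilon_1)$, where $p_0=0$ if $c_0=0$. Suppose that $c_0\neq0$, so that $r=N-2$. Put $z_k=e^{i2\pi f_k}$ and $Z=\prod_{1\le k<l\le r}|z_k-z_l|$. From
\[
\phi_k(f_k)=\frac{(1-t_k^2)\sin^2\pi f_k}{\Gamma\kappa^2}\prod_{l\ge1,\,l\ne k}\frac{\sin\pi(f_l-f_k)}{\sin\pi f_l}
\]
we get $\prod_{k\ge1}c_k^2\gtrsim Z^{-4}$. Also $\prod_{k\ge1}b_k\le e^{\nu_j}$ and $|z_k-1|\ge2\sin\pi\Delta$. By the Cauchy--Binet formula, the coefficient of $\epsilon$ in $\det(T_j+\epsilon I)$ is at least $\prod_{k\ge0}p_k\prod_{0\le k<l}|z_k-z_l|^2$. Therefore
\[
\rho_j\gtrsim p_0Z^{-2}\gtrsim p_0 ,
\]
and the claim follows from \eqref{eq:rho}.

In \emph{Step 2} we bound the next weight from below. The norm $\|H\|$ is bounded over exterior decompositions. So for $R=T_j+\epsilon_jI$ we have $\|H\|_R^2=p_0+\epsilon_j\|H\|^2=O(\epsilon_1)$. On $[-\Delta,\Delta]$,
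\[
H=\cos^{N-1}(\pi f)\prod_k(1-t_k^2x^2)^{1/2}\ge\Gamma\ge\gamma/2 .
\]
By \eqref{eq:chris}, $C\gtrsim1/\epsilon_1$ on this interval. Since $\nu_{j+1}$ is bounded, the amplitudes of $T_{j+1}$ in $[-\Delta,\Delta]$ have total modulus $O(\sqrt{\epsilon_1})$. The constant does not depend on $j$.

In \emph{Step 3} we close the induction, with all quantities now referring to $T_{j+1}$. For small $\epsilon_1$, Step 2 shows that this iterate is not the true one and that $|\Gamma-\gamma|=|c_0|=O(\sqrt{\epsilon_1})\le\gamma/2$. Suppose that $t_1>1$. Pairing each node with its mirror image gives $\prod_{l\ge2}|1-t_l/t_1|\le2$, so
\[
|\phi_1(f_1)|=\frac{t_1^2-1}{\Gamma t_1^2}\cos^{N-1}(\pi f_1)\prod_{l\ge2}|1-t_l/t_1|\le\frac2\Gamma .
\]
Then $|c_1|\ge\gamma/4$, contrary to Step 2. Hence $T_{j+1}$ is exterior. Finally, \eqref{eq:Gam} gives $t_k^2\le1-\gamma/2$.

\subsection{Proof of Proposition \ref{prop:flow}}\label{app:flow}
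Put $\phi_0=H/c_0=tG/c_0$, $h=\epsilon\|G\|^2$ and $m_k=\langle\phi_k,G\rangle/\|G\|^2$. The quadratic form of $T$ on $\cV$ has kernel spanned by $G$. The functions $\sqrt{b_k}\phi_k$, $0\le k\le r$, are orthonormal for this form. The matrix $(T+\epsilon I)^{-1}$ equals $\epsilon^{-1}$ times the projection on the kernel, plus the pseudo-inverse of $T$, plus $O(\epsilon)$. Therefore
\begin{equation}\label{eq:Cexp}
C=\frac{G^2}h+\sum_{k\ge0}b_k(\phi_k-m_kG)^2+O(\epsilon).
\end{equation}
All error terms are trigonometric polynomials of bounded degree, so they may be differentiated.

Let $Q$ be an even dual polynomial for the next step. By \eqref{eq:chris} it is bounded at $f_0,\dots,f_r$, so $Q=O(1)$ by \eqref{eq:exp}. Thus $hD=G^2+O(\epsilon)$. The zeros of $G$ are $f_0,\dots,f_r$, and they are simple. Hence $D\geq0$ has at most one zero near each of them and no others. By symmetry, a zero near $0$ equals $0$.

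It follows that the next iterate is not the true one and that it has $N-2$ nodes, close to the old ones. So $\Gamma^+<\gamma$, $c_0^+<0$ and $D=\lambda(G^+)^2$. Comparing the coefficients of $x^2$ gives $h\lambda=1+O(\epsilon)$. Then $(G^+-G)(G^++G)=O(\epsilon)$, so $G^+=G+O(\epsilon)$ and $t^+=t+O(\epsilon)$. By \eqref{eq:exp} for the new nodes, $Q=\sum_{k\ge0}b_k^+\phi_k+O(\epsilon)$.

Evaluating $C-Q^2=\lambda(G^+)^2$ at $f_k$ gives $(b_k^+)^2=b_k+O(\epsilon)$. Now differentiate the same identity with respect to $t$ at $t_k$, $k\ge1$. The terms containing $\phi_k\partial\phi_k$ cancel up to $O(\epsilon)$, leaving
\[
\phi_k\Big[b_km_k\,\partial G+\sum_{l\ge0,\,l\ne k}\sqrt{b_kb_l}\,\partial\phi_l\Big]=\frac{t_k^+-t_k}h(\partial G)^2+O(\epsilon).
\]
At $t_k$ we have
\[
\phi_k=\frac{1-t_k^2}\Gamma\partial G,\qquad \partial\phi_0=\frac{t_k}{c_0}\partial G,\qquad \partial\phi_l=\frac{1-t_l^2}{\Gamma(t_k-t_l)}\partial G\quad(l\neq0,k).
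\]
Since $d\tau=dt/(1-t^2)$, we obtain
\[
\tau_k^+-\tau_k=\frac h{\Gamma^2}\Big[\sum_{l\ge1,\,l\ne k}\frac{1-t_l^2}{t_k-t_l}-\frac{\Gamma t_k}{\gamma-\Gamma}+\Gamma m_k+O\big(\epsilon+\max_l|b_l-1|\big)\Big].
\]
Finally, $\frac{1-t_l^2}{t_k-t_l}=\coth(\tau_k-\tau_l)+t_l$, $\sum_{l\ne k}t_l=-t_k$ and $\Gamma m_k=(1-t_k^2)\int\frac{d\mu}{t-t_k}$. This gives \eqref{eq:V}.

\subsection{Proof of Theorem \ref{thm:main}, Part 2}\label{app:succ}
Let $\tau(s)$ solve $\dot\tau=V(\tau)$, starting at the ANM nodes. The solution stays symmetric, and initially $\Gamma=g(\Delta)\le\gamma-4/N^2$.

In \emph{Step 1} we show that $\Gamma$ decreases exponentially. Put $S=\sum t_k^2$ and $\xi(t)=t-t^3$. We have $(t_k-t_l)\coth(\tau_k-\tau_l)=1-t_kt_l$ and $\sum t_k=0$. So \eqref{eq:Gam} gives
\begin{equation}\label{eq:dG}
-\frac d{ds}\ln\Gamma=\sum_kt_kV_k=\binom r2-\frac S2-\frac{\Gamma S}{\gamma-\Gamma}+\int\sum_k\frac{\xi(t_k)}{t-t_k}\,d\mu .
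\end{equation}
The integrand equals $\xi(t)\sum_k(t-t_k)^{-1}-r+rt^2+S$. In the variable $t$, the density of $\mu$ is proportional to $\prod(t-t_k)^2(t^2+\kappa^2)^{-N}$, which is $O(t^{-4})$ at infinity. Integration by parts gives
\[
\int\xi\sum_k\frac{d\mu}{t-t_k}=\int\Big[-\frac{\xi'}2+\frac{Nt^2(1-t^2)}{t^2+\kappa^2}\Big]d\mu\ge-\frac12+\Big(\frac32-N\Big)\int t^2d\mu .
\]
Thus the integral in \eqref{eq:dG} is at least $S-r-\frac12-\frac12\int t^2d\mu$. Since $|t|\le\kappa/(\pi|f|)$ and $G(0)=0$, Hardy's inequality $\|G/f\|\le2\|G'\|$ yields
\[
\int t^2d\mu\le4\kappa^2(N-1)^2\le41\qquad(N\ge16).
\]
Also $\Gamma\le e^{-S/2}$, so $\Gamma S\le2/e$. As long as $\gamma-\Gamma\ge4/N^2$, we conclude that
\[
-\frac d{ds}\ln\Gamma\ge\frac{(N-2)(N-5)}2-21-\frac{N^2}{2e}\ge1\qquad(N\ge16).
\]
Hence that condition persists, and $\Gamma\le e^{-s}$.

In \emph{Step 2} we show that nodes do not collide. Over exterior decompositions $\|G/(t-t_k)\|$ is bounded above. The norm $\|G\|$ is bounded below because $G'(0)=\pi/\kappa$. So
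\begin{equation}\label{eq:beta}
\beta_k=-t_k+O(\Gamma)+O(1-t_k^2),
\end{equation}
and in particular $\beta_k$ is bounded. The function $\coth u-1/u$ is bounded too. If $\ell=\tau_k-\tau_{k+1}$ is a smallest gap, then
\[
\dot\ell\ge\frac2\ell-\sum_{l\ne k,k+1}\frac{\ell}{(\tau_k-\tau_l)(\tau_{k+1}-\tau_l)}-O(1)
\ge\frac2\ell\Big(1-\sum_{m=1}^r\frac1{m(m+1)}\Big)-O(1)=\frac2{(r+1)\ell}-O(1).
\]
So the gaps are bounded below, $V$ is bounded along the solution, and the solution exists for all $s\ge0$. By Step 1, $\tau_1\to\infty$.

In \emph{Step 3} we show that the flow tends to the true decomposition. Put $\zeta_k=e^{2\tau_k}$, $E_1=\sum\zeta_k$ and $E_2=\sum_{k<l}\zeta_k\zeta_l$. Then $L=\ln(E_1^2/E_2)=2(\tau_1-\tau_2)+O(1)$. Since $\coth(\tau_k-\tau_l)=\frac{\zeta_k+\zeta_l}{\zeta_k-\zeta_l}$, the repulsion contributes $2(r-1)E_1$ to $\dot E_1$ and $4(r-2)E_2$ to $\dot E_2$. Hence
\[
\dot L=4+4\sum_k\frac{\zeta_k}{E_1}\beta_k-4\sum_k\frac{\zeta_k(E_1-\zeta_k)}{2E_2}\beta_k .
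\]
Both sums are weighted averages of the $\beta_k$. If $\tau_2\ge M$, the indices with $\tau_k\le M/2$ have weight $O(e^{-M})$ in both. The other indices have $\beta_k=-1+O(e^{-M}+\Gamma)$ by \eqref{eq:beta}. Fix a large $M$. At all late times, either $\dot L\ge3$ or $L\ge2\tau_1-2M-O(1)$. It follows that $L\to\infty$, that is, $\tau_1-\tau_2\to\infty$.

The factors in \eqref{eq:amp} are $\frac{1-t_l}{t_k-t_l}=\frac{\zeta_k+1}{\zeta_k-\zeta_l}$. For $t_k\ge0$ they are bounded by Step 2. For $k=1$ they all tend to $1$. For $k>1$ the factor with $l=1$ tends to $0$. By symmetry, the nodes $f_1$ and $f_r$ tend to $\pm\Delta$, their amplitudes tend to $\frac12$, and all other nodes have amplitudes tending to $0$. Also $c_0=\Gamma-\gamma\to-\gamma$.

In \emph{Step 4} we return to RAM. Choose $s^*>0$ at which the flow has accuracy $\delta/2$. Take a compact neighborhood of $\tau([0,s^*+1])$ among the symmetric exterior configurations with $\Gamma<\gamma$. While the iterates remain in it, Proposition \ref{prop:flow} gives $\ln b_k^+=\frac12\ln b_k+O(\epsilon_1)$. By induction, the $b_k$ stay in a fixed compact subset of $(0,\infty)$ and equal $1+O(2^{-j}+\epsilon_1)$ at step $j$. Thus
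\[
\tau^{(j+1)}=\tau^{(j)}+h_j\big[V(\tau^{(j)})+O(2^{-j}+\epsilon_1)\big],\qquad h_j\asymp\epsilon_j ,
\]
with constants that now also depend on $s^*$. The discrete Gronwall inequality gives $\tau^{(j)}=\tau(\sum_{1\le l<j}h_l)+O(\epsilon_1)$ as long as this sum is at most $s^*+1$. For small $\epsilon_1$ the iterates therefore stay in the neighborhood. Since $\sum\epsilon_j=\infty$, some $j\gtrsim1/\epsilon_1$ has $\tau^{(j)}=\tau(s^*)+O(\epsilon_1)$ and $b_k=1+O(\epsilon_1)$. This iterate has accuracy $\delta$.

In \emph{Step 5} we prove exact recovery. Denote the true frequencies and amplitudes by $f_k^o$ and $c_k^o$, and put $T^o=\sum(c_k^o)^2a(f_k^o)a(f_k^o)^H$. By \eqref{eq:pb}, the iterate of Step 4 is arbitrarily close to $T^o$ when $\delta$ and $\bar\epsilon$ are small.

For $R=T^o+\epsilon^*I$ we have $C=D_0/\epsilon^*+O(1)$, where $D_0(f)$ is the squared distance from $a(f)$ to the range of $T^o$. By independence of confluent Vandermonde vectors, $D_0$ vanishes only at the $f_k^o$, and $D_0''>0$ there. Let $Q\in\cV$ be the minimum norm function that matches $\operatorname{sign}(c_k^o)\sqrt C$ and its derivative at the three points. It stays bounded as $\epsilon^*\to0$, because $C(f_k^o)\to(c_k^o)^{-2}$ and $C'(f_k^o)=O(1)$.

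For a small fixed $\epsilon^*$, the function $C-Q^2$ thus has double zeros at the $f_k^o$, has positive second derivative near them, and is positive elsewhere. These properties persist when $T^o$ is perturbed and $Q$ is defined in the same way. Then $Q$ certifies the true decomposition, which is the unique solution by Lemma \ref{lem:str}.

\subsection{Proof of Theorem \ref{thm:path}}\label{app:path}
The main point is that a negative amplitude cannot be born at $0$.

\begin{lem}\label{lem:birth}
Under the hypotheses of Theorem \ref{thm:path}, no exterior point of $\cF$ with $c_0=0$ has an even dual polynomial $Q\in\cV$ with $Q(0)=-\sqrt{C(0)}$.
\end{lem}
\begin{IEEEproof}
Suppose otherwise, and put $R=T+\epsilon I$ and $W=\sqrt{C(0)}$. Since $D(0)=0$, we have $r=N-2$, $D=\lambda G^2$ and $Q=-WH+\sum b_k\phi_k$. Let $P_m$ be an $R$-orthonormal basis of eigenfunctions of $T$, with eigenvalues $\lambda_m$. As $T$ is real, each $P_m$ can be taken even or odd. At a fixed point,
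\[
\nu=\sum_kp_kC(f_k)=\sum_m\frac{\lambda_m}{\lambda_m+\epsilon}.
\]

We first bound $\lambda$ from above. By \eqref{eq:chris}, $\lambda\|G\|_\infty^2\le N/\epsilon$. Since $G(0)=0$, Bernstein's inequality gives $|H|=|tG|\le\kappa\|G\|_\infty\min\{N-1,\frac1{\pi|f|}\}$. Thus $\|H\|^2\le2N\kappa^2\|G\|_\infty^2$. Now $1=H(0)^2\le W^2\epsilon\|H\|^2$ yields
\begin{equation}\label{eq:up}
\lambda\le2N^2\kappa^2W^2 .
\end{equation}

Next we bound $W$. Define
\[
\cD P=\frac{\sin2\pi f}{2\pi}P'+(N-1)\sin^2(\pi f)P .
\]
This operator acts as $x\,d/dx$ on $P/\cos^{N-1}\pi f$, so it preserves $\cV$. Integration by parts gives $\langle P,\cD P\rangle\le N\|P\|^2$. Since $D$ has double zeros at the nodes, $Q\,\cD Q=\sum_mP_m\cD P_m$ there. Multiply by $p_k$ and sum, using $p_kQ(f_k)=c_k$. This gives
\[
\Lambda(\cD Q)=\sum_m\lambda_m\langle P_m,\cD P_m\rangle\le N\nu .
\]
To compute the left side, put $\sigma=\sum\frac{t_k}{1-t_k}=\sum\frac{t_k^2}{1-t_k^2}$. As $\Gamma=\frac12$ and $\chi\ge0.9$, \eqref{eq:Gam} gives $\sigma\ge2\ln(2\chi)\ge1$. We have
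\[
\cD H(\Delta)=-\frac\sigma2,\qquad \cD\phi_k(\Delta)=(1+t_k)\Big(2+\frac{t_k}{1-t_k}-\sigma\Big)\ge-(1+t_k)\sigma .
\]
The function $\cD Q$ is even and vanishes at $0$. So $\Lambda(\cD Q)=\cD Q(\Delta)\ge\sigma(W/2-\nu)$, and therefore
\begin{equation}\label{eq:W}
W\le2(N+1)\nu\le3N\nu .
\end{equation}

Finally we bound $\lambda$ from below. Let $U(f)=a(0)^HR^{-1}a(f)/W$. This is an even element of $\cV$ with $\|U\|_R=1$ and $U(0)=W$. Let $C_o$ be the sum of $P_m^2$ over the odd $P_m$. Then $C\ge U^2+C_o$. Put $\theta_k=U(f_k)/Q(f_k)\in[-1,1]$. By \eqref{eq:exp}, $U+Q=\sum b_k(1+\theta_k)\phi_k$. By \eqref{eq:Gam}, $\phi_k/x^2\to(1-t_k^2)/\Gamma\ge1$ as $f\to0$.

Divide $D\ge(U-Q)(U+Q)+C_o$ by $x^2$ and let $f\to0$. Using $2(1+\theta)\ge1-\theta^2$, we obtain
\begin{equation}\label{eq:low}
\lambda\ge WB+\lim_{f\to0}\frac{C_o}{x^2},\qquad B=\sum_kb_k(1-\theta_k^2)=\sum_kp_k(C-U^2)(f_k).
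\end{equation}
Here $B\ge\nu-1$, and $B\ge\nu_o$ where $\nu_o=\sum_kp_kC_o(f_k)=\sum_{P_m\text{ odd}}\frac{\lambda_m}{\lambda_m+\epsilon}$.

If $\nu_o\ge\frac12$, then $\nu\le3B$. So \eqref{eq:W} and \eqref{eq:low} give $\lambda\ge W^2/(9N)$. With \eqref{eq:up} this means $18N^3\kappa^2\ge1$, which is false for $\Delta\le\frac1{15}N^{-3/2}$.

If $\nu_o<\frac12$, then $\|P\|_R^2\le2\epsilon\|P\|^2$ for all odd $P$. Hence
\[
\lim_{f\to0}\frac{C_o}{f^2}\ge\frac{\|a'(0)\|_2^2}{2\epsilon}=\frac{\pi^2N(N^2-1)}{6\epsilon},
\]
and $\lambda\ge\kappa^2N^3/(8\epsilon)$. By \eqref{eq:up}, $\|Q\|_\infty\le\sqrt{N/\epsilon}\le4W$. Since $Q'(0)=0$, Bernstein's inequality for $Q''$ gives
\[
\nu=\Lambda(Q)=Q(\Delta)+\tfrac12W\le W\big(2\pi^2N^2\Delta^2-\tfrac12\big)<0,
\]
again a contradiction.
\end{IEEEproof}

We now prove the theorem. By compactness and uniqueness, the optimal measure in \eqref{eq:wan} depends weakly continuously on the real matrix $R$. Dual polynomials are locally bounded, and their limits are dual polynomials.

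Let $\cF_0\subset\cF$ consist of the exterior points with $c_0\ge0$. Their nodes have $t_k^2\le\frac12$ by \eqref{eq:Gam}, so $\cF_0$ is closed in $\cF$.

To see that $\cF_0$ is open, take a sequence in $\cF$ converging to one of its points. Its terms eventually have at least $N-2$ frequencies with $|f|>\Delta$. This leaves no room for a pair in $0<|f|\le\Delta$, so they are exterior. If infinitely many had $c_0<0$, the limit would have a dual polynomial with $Q(0)=-\sqrt{C(0)}$, and hence $c_0=0$. Lemma \ref{lem:birth} excludes this.

On $\cF$ we have $\tr(R^{-1}T)=\nu\le\frac32\sqrt{N/\epsilon}$, because the true decomposition is feasible. So $R/\epsilon\to I$ as $\epsilon\to\infty$, and the decomposition tends to that of ANM. Since $\frac12<g(\Delta)$, the preceding argument applies with Lemma \ref{lem:anm} in place of Lemma \ref{lem:birth}. Thus all points with large $\epsilon$ lie in $\cF_0$. A connected subset of $\cF$ that meets the open and closed set $\cF_0$ is contained in it.

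\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}
Index vectors by $0,\dots,N-1$, and let $e_0$ be the first unit vector. Here we use the atoms $a=(z^n)_n$ with $z=e^{i2\pi f}$, which does not change the iteration.

In \emph{Step 1} we show that the conclusion holds whenever $\eta=\|y-e_0\|_1\le2N^{-3}$ and $N$ is large. Write $T(v)$ for the Hermitian Toeplitz matrix with first column $v$, and put $d(T(v))=\sum_{n\ge1}|v_n|/v_0$. Adding a positive multiple of $I$ does not increase $d$, and $\|T(v)/v_0-I\|_2\le2d$. So it suffices to show that $d(R)\le N^{-3/2}$ implies $d(\cR(R))\le N^{-3/2}$.

Scale $R$ to $T(e_0+w)$ with $w_0=0$ and $\|w\|_1=d$. Put $\tilde w_n=(1-n/N)w_n$ and $u=\sum_n\overline{\tilde w_n}z^n$. All errors in this step are measured in the $\ell_1$ norm of coefficients and have absolute constants. The entries of $(R-I)^m$ have total modulus at most $N(2d)^m$, so the Neumann series gives
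\[
C/N=1-u-\bar u+O(d^2).
\]
Let $\ell_n$ be the Fourier coefficients of $\ln(C/N)=-u-\bar u+O(d^2)$. By the Fej\'er--Riesz theorem, the outer factor $\exp(\ell_0/2+\sum_{n\ge1}\ell_nz^n)$ is a polynomial $q^Ha$. It satisfies $N|q^Ha|^2=C$ and $q=e_0-\tilde w+O(d^2)$.

Consider the real-linear map $(v,\vartheta)\mapsto T(v)q-i\vartheta y$, where $v_0$ and $\vartheta$ are real. It differs by $O(d+\eta)$ from the isomorphism $(v,\vartheta)\mapsto v-i\vartheta e_0$, so it has a bounded inverse. It sends $(e_0+\tilde w,0)$ to $e_0+O(d^2)$. Hence the equation $T(v)q=(1+i\vartheta)y$ has a solution with
\[
v=e_0+\tilde w+O(d^2+\eta),
\]
and $T(v)$ is positive definite. A positive multiple $T^+$ of $T(v)$ then satisfies $T^+q'=y$, where $q'$ is a unimodular multiple of $\sqrt Nq$.

For every PSD Toeplitz matrix $T$, the Vandermonde decomposition gives
\[
\tr(R^{-1}T)+y^HT^{-1}y=q'^HTq'+y^HT^{-1}y\ge2\operatorname{Re}q'^Hy,
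\]
with equality exactly when $Tq'=y$. By injectivity of the map above, $T^+$ is the unique minimizer. For large $N$,
\[
d(T^+)\le(1-1/N)d+O(d^2+\eta)\le N^{-3/2}-N^{-5/2}+O(N^{-3})\le N^{-3/2}.
\]

In \emph{Step 2} we construct $y^o$ with $\|y^o-e_0\|_1\le N^{-3}$. Put
\[
\xi_n=\frac{\cos\big(\pi\alpha(1-2n/N)\big)-\cos\pi\alpha}{1-\cos\pi\alpha}\in[0,1].
\]
Then $\xi_0=0$ and $\xi_{N-n}=\xi_n$. For $n\le N/2$ the sequence is increasing, and $\xi_n\ge cn/N$ for some $c=c(\alpha)>0$, because $\alpha<1$.

Let $m=\lceil4\log_2N\rceil$ and $J=\lceil\sqrt{6mN/c}\,\rceil$. For large $N$, $m\le\min\{J,N/2\}$. Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$. The zeros of $\mathcal T_J(1-2\xi)$ are $\xi_l^*=\sin^2\frac{(2l-1)\pi}{4J}\le3l^2/J^2$, so $\xi_l^*\le\xi_l/2$ for $l\le m$. Move these $m$ zeros to the sample points by setting
\[
p(\xi)=\mathcal T_J(1-2\xi)\prod_{l=1}^m\frac{\xi-\xi_l}{\xi-\xi_l^*}.
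\]
This polynomial has degree $J$ and $p(0)\ge2^m\ge N^4$. It vanishes at $\xi_1,\dots,\xi_m$, and $|p|\le1$ on $[\xi_m,1]$. Therefore $y^o_n=p(\xi_n)/p(0)$ satisfies $y_0^o=1$ and $\|y^o-e_0\|_1\le N^{-3}$. It is a combination of the $2J+1=O(\sqrt{N\ln N})$ sinusoids with frequencies $l\alpha/N$, $|l|\le J$. This completes the proof.

\end{document}
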